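# Online Combinatorial Auctions against Constrained Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Lu, Tang and Zhang studied online edge-weighted matching when every offline vertex comes with a prediction interval, of accuracy Δ, that contains its contribution to the optimum. We ask what the same predictions are worth when buyers want bundles of items. For XOS buyers in adversarial order, we determine the optimal competitive ratio for every Δ. It is $1/(1+\sqrt{\Delta})$ for $\Delta\le2$, and $1/\big(1+\sqrt{1+(1+\ln(\Delta/2))^2}\big)$ for $\Delta\ge2$. The same function is the limit of matching algorithms that use few random bits. With exact predictions, the ratio $1/2$ cannot be improved even for coverage buyers. For subadditive buyers we achieve $(1-o(1))/\ln\Delta$, which matches the optimal single item ratio up to lower order terms.

## 1. Introduction

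If buyers arrive in adversarial order and sales are final, no algorithm has a positive competitive ratio, even for one item. Jiang et al. (2021) avoid this impossibility by constraining the adversary. Each item $j$ has a *prediction interval* $[p_j,\Delta p_j]$ that is promised to contain its contribution to the optimal solution. For one item, they show that the optimal ratio is $1/(1+\ln\Delta)$. For edge-weighted bipartite matching, they extend Water-filling and Ranking and obtain the ratio $\gamma$ that solves $\gamma\ln\Delta=1+\ln(1-\gamma)$.

Their algorithms turn each interval into a price and let the arriving vertex buy what she likes best. Nothing in this description requires her to buy only one item. This suggests the following question.

*What is the optimal competitive ratio, as a function of the prediction accuracy, when buyers want bundles?*

The analysis of Ranking does not answer it. That analysis uses the fact that removing one item can only increase the demand for the others, which fails for general preferences over bundles.

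### 1.1. Our Models and Contributions

We measure the contribution of an item by its *supporting price* in an optimal allocation. In a matching, this is the weight of the item's optimal edge. Section 2 gives the definitions.

**XOS Buyers.** Our main result, proved in Section 3, is that the optimal competitive ratio for XOS buyers is

$$
\Gamma(\Delta)=\begin{cases}\dfrac{1}{1+\sqrt{\Delta}}, & 1\le\Delta\le2,\\[3mm] \dfrac{1}{1+\sqrt{1+\lambda^2}}, & \Delta\ge2,\quad\text{where }\lambda=1+\ln\dfrac{\Delta}{2}.\end{cases}\tag{1}
$$

Our algorithm simulates $K$ runs of the market and follows a random one. It prices each item by the fraction of runs in which that item has been sold. With $K$ demand queries per buyer, it achieves $\Gamma-1/K$. A variant that is not efficient achieves exactly $\Gamma$ and is truthful in expectation. The hardness result holds for all randomized algorithms, regardless of running time.

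| | Δ=1 | Δ=1.5 | Δ=3 | Δ=10 | Δ=100 | Inverse ratio as Δ→∞ |
|---|---|---|---|---|---|---|
| Single item | 1 | 0.712 | 0.477 | 0.303 | 0.178 | $\ln\Delta+1$ |
| Matching | 0.632 | 0.542 | 0.418 | 0.287 | 0.175 | $\ln\Delta+1+o(1)$ |
| XOS (this paper) | 0.5 | 0.449 | 0.367 | 0.264 | 0.166 | $\ln\Delta+2-\ln2+o(1)$ |

*Table 1. Competitive ratios. The first two rows are due to Jiang et al. (2021).*

The function Γ also has a meaning in the original matching problem. It is the supremum of the ratios achievable with a number of random bits that does not depend on the graph.

**Submodular Buyers.** With exact predictions, matching admits the ratio $1-1/e$. In Section 4, we show that the optimal ratio already falls to $1/2$ for coverage buyers.

**Subadditive Buyers.** Supporting prices need not exist for subadditive buyers, so Section 5 uses a weaker promise. The same algorithm, with different prices, achieves $1/(\ln\Delta+2\ln\ln\Delta+O(1))$. Thus, to first order, selling many items to subadditive buyers is as easy as selling one item. If we are given only one interval, which predicts the optimal welfare from $m$ items, we show that the optimal ratio is $(1+o(1))/\ln(m\Delta)$.

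**Comparison to Earlier Pricing Algorithms.** Posting half of the exact supporting prices gives the ratio $1/2$ (Feldman et al., 2015), and our algorithm reduces to this rule at $\Delta=1$. Guessing a power of two, in the manner of the fixed-price auctions of Dobzinski (2007), extends it to $\Omega(1/\log\Delta)$. Krysta and Vöcking (2012) obtain logarithmic ratios for bounded values and adversarial arrivals, using multiplicative price updates. The logarithmic order is therefore not new, but these arguments lose at least a constant factor. To our knowledge, neither the exact ratio for XOS buyers nor the leading constant for subadditive buyers was known.

### 1.2. Related Work

**Algorithms with Predictions.** Predictions for individual offline vertices were introduced by Antoniadis et al. (2020) in the random arrival model. See Beyhaghi et al. (2026) for recent work on random arrivals with predictions, and Yoshinaga and Kawase (2026) for intervals that are correct only with some probability. Selling one item with bounded values goes back to El-Yaniv et al. (2001).

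**Online Matching.** Ma and Simchi-Levi (2020) found the tight ratio for matching when each item has a known set of possible prices. Their ratio tends to $\gamma$ as this set fills $[1,\Delta]$. Our hard instances borrow the random elimination of items from Karp et al. (1990) and the phases of increasing value from Ma and Simchi-Levi. Discounting an item by its probability of being available is familiar from matching with stochastic rewards (Mehta & Panigrahi, 2012). For unweighted matching, order $\log\log m$ random bits are necessary and sufficient to beat $1/2$ (Pena & Borodin, 2019; Buchbinder et al., 2023). Maintaining an explicit distribution over a few runs is a known derandomization technique (Buchbinder & Feldman, 2016).

**Combinatorial Auctions.** For the valuation classes and supporting prices, see Lehmann et al. (2006) and Dobzinski et al. (2005). With independent known priors, the optimal online ratio is $1/2$ for XOS buyers (Feldman et al., 2015) and a smaller positive constant for subadditive buyers (Correa & Cristi, 2023; Cristi & Zhang, 2026). Assadi et al. (2021) beat the logarithmic barrier without priors, but their mechanism chooses the order of the buyers. Kapralov et al. (2013) show that $1/2$ is optimal for efficient algorithms with coverage valuations, unless NP = RP. In their model the items arrive online, whereas in ours the buyers do.

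## 2. Preliminaries

There is a set $M$ of $m$ items. Buyers arrive one at a time, in a sequence fixed by an oblivious adversary. Buyer $i$ reveals a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, and the algorithm irrevocably gives her a bundle of unsold items. ALG is the total value of the assigned bundles, and OPT is its maximum in hindsight. We write $w(S)=\sum_{j\in S}w_j$ and $y^+=\max\{y,0\}$.

A valuation is *XOS* if it is a maximum of nonnegative additive functions. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is a *coverage* valuation if each item covers a subset of a weighted universe and $v(S)$ is the weight covered by $S$. Coverage valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive. A *demand query* asks for a bundle that maximizes value minus price, at given item prices.

The algorithm knows an interval $[p_j,\Delta p_j]$, with $p_j>0$, for every item.

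**Definition 2.1.** An instance is *consistent* if there are an optimal allocation $(O_i)$ of all the items and supporting prices $w_j\in[p_j,\Delta p_j]$ such that, for every buyer $i$,

$$v_i(O_i)=w(O_i)\qquad\text{and}\qquad v_i(S)\ge w(S)\quad\text{for all }S\subseteq O_i.$$

For an XOS buyer, an additive function that attains the maximum at $O_i$ provides supporting prices. The matching model of Jiang et al. (2021) is the case of unit-demand buyers with $|O_i|\le1$. Unless we state a different promise, an algorithm is $c$-*competitive* if $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ on all consistent instances.

## 3. XOS Buyers: The Optimal Ratio

We first present the algorithm, then a truthful variant, and finally the hardness results.

> **Algorithm 1: Water-filling over $K$ runs**
>
> 1. Fix a continuous non-decreasing function $g:[0,1]\to\mathbb R_{\ge0}$.
> 2. Let $R_k=M$ for each $k\in[K]$, and $x_j=0$ for each $j\in M$. {$R_k$ is the unsold set of run $k$, and $x_j$ is the fraction of runs that have sold $j$.}
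> 3. Draw $k^*$ uniformly from $[K]$.
> 4. When buyer $i$ arrives, do the following for $k=1,\dots,K$:
>    - Let $S_{ik}$ maximize $v_i(S)-\sum_{j\in S}p_jg(x_j)$ over $S\subseteq R_k$, breaking ties by a fixed rule. Let $u_{ik}$ be the maximum.
>    - Remove $S_{ik}$ from $R_k$, and add $1/K$ to $x_j$ for each $j\in S_{ik}$.
> 5. Give the bundle $S_{ik^*}$ to buyer $i$.

The $K$ runs are deterministic and do not depend on $k^*$. In the analysis, $R_k$ and $x_j$ denote final values. Let $u_i=\frac1K\sum_ku_{ik}\ge0$ be the average utility of buyer $i$, let $r_j$ be the average revenue of item $j$, and let $G(x)=\int_0^xg(y)\,dy$.

**Lemma 3.1.** *We have $\mathbb E[\mathrm{ALG}]=\sum_iu_i+\sum_jr_j$. Moreover,*

$$u_{ik}\ge v_i(S)-\sum_{j\in S}p_jg(x_j)\quad\text{for all }S\subseteq R_k,\tag{2}$$

$$r_j\ge p_j\Big(G(x_j)-\frac{g(x_j)-g(0)}{K}\Big).\tag{3}$$

*Proof.* In each run, welfare is utility plus revenue. A set $S\subseteq R_k$ was available to buyer $i$ in run $k$, at prices no higher than the final ones. This gives (2). Next, $r_j/p_j=\frac1K\sum_{c=0}^{Kx_j-1}g(c/K)$ is a left Riemann sum for $G(x_j)$. The right Riemann sum is at least $G(x_j)$, and it exceeds the left one by $(g(x_j)-g(0))/K$. This gives (3). □

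**The Price Function.** Write $\Gamma=\Gamma(\Delta)$. Let $z=\Gamma$ if $\Delta\le2$, and $z=\lambda\Gamma$ if $\Delta\ge2$. Rearranging (1) gives

$$1-2\Gamma=\begin{cases}(\Delta-1)z^2,&\Delta\le2,\\ z^2,&\Delta\ge2.\end{cases}\tag{4}$$

In particular, $\Gamma\le z<1$. Define

$$g(x)=\begin{cases}\dfrac12+\dfrac{1-2\Gamma}{2(1-x)^2},&0\le x\le1-z,\\[2mm] e^{(x-1+z)/\Gamma},&1-z<x<1-\Gamma,\\[1mm] \Delta/2,&1-\Gamma\le x\le1.\end{cases}\tag{5}$$

The middle piece is empty when $\Delta\le2$. Unlike in matching, prices never exceed half of the upper end of the interval.

**Lemma 3.2.** *The function $g$ is continuous and non-decreasing. For all $x\in[0,1]$ and $w\in[1,\Delta]$,*

$$B(x,w):=G(x)+(1-x)\,(w-g(x))^+\ \ge\ \Gamma\cdot\max\{w,g(x)\}.$$

*Proof.* By (4), $g(1-z)=\min\{\Delta/2,1\}$. When $\Delta>2$, the middle piece rises from $1$ to $e^{\lambda-1}=\Delta/2$. Since $\Gamma\le1/2$, the first claim follows.

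On the first piece we have
$$G(x)-(1-x)g(x)=\Gamma-(1-x),\tag{6}$$
because both sides equal $\Gamma-1$ at $x=0$ and have derivative $1$. As $1-x\ge\Gamma$, we get $B\ge\Gamma+(1-x)(w-1)\ge\Gamma w$. Also, $g(x)\le1\le w$.

At $x=1-z$, Eqn (6) reads $G=\Gamma+z(g-1)$. This equals $\Gamma g$, since either $z=\Gamma$ or $g=1$. The middle piece satisfies $g=\Gamma g'$, so $G=\Gamma g$ on all of $[1-z,1-\Gamma]$. On this interval, $B\ge\Gamma g+\Gamma(w-g)^+=\Gamma\max\{w,g\}$.

On the last piece, $1-x\le\Gamma$ and $G(x)=\Gamma\Delta-(1-x)\Delta/2\ge\Gamma g(x)$. Furthermore, $B\ge\Gamma\Delta-(1-x)(\Delta-w)\ge\Gamma w$. □

**Theorem 3.1.** *Algorithm 1 with the function (5) is $(\Gamma-1/K)$-competitive.*

*Proof.* We may assume $K\Gamma\ge1$. Apply (2) to $S=\{j\in O_i\cap R_k:w_j>p_jg(x_j)\}$, and use $v_i(S)\ge w(S)$. Item $j$ belongs to a $1-x_j$ fraction of the sets $R_k$. Averaging over $k$ therefore gives

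$$u_i\ge\sum_{j\in O_i}(1-x_j)\,(w_j-p_jg(x_j))^+.\tag{7}$$

Let $B_j=B(x_j,w_j/p_j)$. By (3), (7) and both bounds of Lemma 3.2,

$$\mathbb E[\mathrm{ALG}]\ge\sum_jp_j\Big(B_j-\frac{g(x_j)}K\Big)\ge\Big(1-\frac1{K\Gamma}\Big)\sum_jp_jB_j\ge\Big(\Gamma-\frac1K\Big)\,\mathrm{OPT}.\qquad\square$$

**Truthful Variant.** Working with the full distribution of the unsold set removes the loss of $1/K$.

**Theorem 3.2.** *There is a Γ-competitive online mechanism that is truthful in expectation over all of its coins.*

*Proof.* Let $R$ be the random unsold set when buyer $i$ arrives, and let $x_j=\Pr[j\notin R]$. A *plan* is a randomized rule that selects a bundle $S\subseteq R$. Writing $x_j'=x_j+\Pr[j\in S]$, its fee is $\sum_jp_j(G(x_j')-G(x_j))$. The mechanism executes a plan that maximizes $\mathbb E[v_i(S)]$ minus the fee. The menu of plans and fees depends only on earlier reports, so reporting truthfully is optimal.

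The plans form a polytope, and $G$ is convex and continuously differentiable. By first-order optimality, the chosen plan also maximizes $\mathbb E[v_i(S)-\sum_{j\in S}p_jg(x'_j)]$ with its own vector $x'$ held fixed. By convexity of $G$, the buyer's expected utility is at least this maximum. Since the $x_j$ only increase, (7) holds again for their final values. The fees telescope to $\sum_jp_jG(x_j)$, and Lemma 3.2 completes the proof. □

**Optimality.** Let every prediction interval be $[1,\Delta]$. All items are initially *live*. A *round* with parameters $(b,c,h)$ proceeds as follows.

1. Each live item independently receives one of $c$ uniformly random colors. Let $L_1,\dots,L_c$ be the color classes.
2. A buyer arrives with the XOS valuation $v(S)=b\cdot\max_a|S\cap L_a|$.
3. After the algorithm's decision, with probability $h$, one uniformly random color class *retires*. Its items are no longer live.

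Whatever the algorithm does, each live item survives the round with probability $\beta=1-h/c$. A *schedule* is a sequence of rounds $(b_t,c_t,h_t)_{t\in[T]}$ with $1\le b_1\le\dots\le b_T$, whose last round is $(\Delta,1,1)$. Let $V_{T+1}=W_{T+1}=0$, and define

$$V_t=\beta_tV_{t+1}+\frac{(b_t-\beta_tV_{t+1})^+}{c_t},\qquad W_t=(1-\beta_t)b_t+\beta_tW_{t+1}.\tag{8}$$

**Lemma 3.3.** *Every instance generated by a schedule is consistent, and $\mathbb E[\mathrm{OPT}]=mW_1$. Every algorithm has $\mathbb E[\mathrm{ALG}]\le mV_1+T\Delta\sqrt m$.*

*Proof.* If item $j$ retires in round $t$, give it to the buyer of that round and set $w_j=b_t$. Then $v_i(S)=w(S)$ for all $S\subseteq O_i$. Since the $b_t$ are non-decreasing, $v_i(S)\le w(S)$ for every buyer and every set $S$. Hence this allocation is optimal, the instance is consistent, and $\mathbb E[w_j]=W_1$.

Let $A_t$ be the number of live unsold items before round $t$, and let $b_tY_t$ be the algorithm's gain in that round. The algorithm spends at least $Y_t$ live items, so $\mathbb E[A_{t+1}]\le\beta_t\,\mathbb E[A_t-Y_t]$.

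Let $A_{t,a}$ count the live unsold items of color $a$. Given $A_t$, these counts are binomial with mean $A_t/c_t$, and their variances sum to at most $m$. Since $Y_t\le\max_aA_{t,a}$,

$$\mathbb E[Y_t]\le\frac{\mathbb E[A_t]}{c_t}+\Big(\mathbb E\sum_a(A_{t,a}-A_t/c_t)^2\Big)^{1/2}\le\frac{\mathbb E[A_t]}{c_t}+\sqrt m.\tag{9}$$

Consequently,

$$\mathbb E[b_tY_t+V_{t+1}A_{t+1}]\le\beta_tV_{t+1}\mathbb E[A_t]+(b_t-\beta_tV_{t+1})^+\,\mathbb E[Y_t]\le V_t\,\mathbb E[A_t]+\Delta\sqrt m.$$

Summing over $t$ proves the lemma. □

**Lemma 3.4.** *There are schedules with $V_1/W_1$ arbitrarily close to Γ.*

*Proof.* Fix a large integer $N$, and use three phases.

- **Phase I** consists of $\lceil N\ln(1/z)\rceil$ rounds $(1,N,1)$.
- **Phase II** is present only if $\Delta>2$. It consists of the rounds $(\rho^s,1,1-1/\rho)$ for $s=0,\dots,N-1$, where $\rho=(\Delta/2)^{1/N}$.
- **Phase III** consists of $N^2$ rounds $(\Delta,N,1)$, followed by $(\Delta,1,1)$.

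We evaluate (8) backwards as $N\to\infty$. Both recursions are 1-Lipschitz, so we may replace the values at the end of a phase by their limits.

Consider a round $(b,N,1)$ with $V_{t+1}\le b$. Here $\beta=1-1/N$, and (8) becomes

$$V_t-\frac b{2-1/N}=\beta^2\Big(V_{t+1}-\frac b{2-1/N}\Big),\qquad W_t-b=\beta\,(W_{t+1}-b).\tag{10}$$

In particular, $V_t\le b$ as well. The last round has $V_T=W_T=\Delta$. Thus $(V,W)\to(\Delta/2,\Delta)$ at the start of Phase III.

In Phase II, we have $V_t=\max\{\rho^s,V_{t+1}/\rho\}$, which takes the value $\Delta/2=\rho^N$ back to $1$. An item that enters this phase reaches round $s$ with probability $\rho^{-s}$. So at the start of the phase, $W=N(1-1/\rho)+\Delta\rho^{-N}\to1+\lambda$.

The limiting pair $(V,W)$ just after Phase I is therefore $(\Delta/2,\Delta)$ if $\Delta\le2$, and $(1,1+\lambda)$ otherwise. In both cases $V\le1$, so (10) applies throughout Phase I and gives

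$$V_1\to\frac{1+(2V-1)z^2}{2},\qquad W_1\to1+(W-1)z.$$

By (4), in both cases $(2V-1)z^2=1-2\Gamma$ and $(W-1)z=(1-2\Gamma)/\Gamma$. Hence $V_1\to1-\Gamma$ and $W_1\to(1-\Gamma)/\Gamma$. □

**Theorem 3.3.** *For every $\Delta\ge1$, no randomized algorithm for XOS buyers has a competitive ratio larger than $\Gamma(\Delta)$.*

*Proof.* By Lemma 3.3, the ratio is at most $(V_1+T\Delta/\sqrt m)/W_1$ for every schedule and every $m$. Let $m\to\infty$, and apply Lemma 3.4. □

**Matching with Few Random Bits.** Algorithm 1 with $K=2^\ell$ achieves $\Gamma-2^{-\ell}$ using $\ell$ random bits. The same schedules show that few bits cannot beat Γ, even for matching. We use the idea of Pena and Borodin (2019) of playing against all deterministic runs at once.

**Theorem 3.4.** *In the matching model of Jiang et al. (2021), no algorithm that uses at most $\log_2\log_2m-1$ random bits for all large $m$ has a competitive ratio larger than $\Gamma(\Delta)$.*

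*Proof.* Such an algorithm is a mixture of $K\le\frac12\log_2m$ deterministic algorithms, and the adversary can simulate all of them.

Implement a round $(b,c,h)$ as follows. Partition the live items into groups of size $c$, so that the members of a group are unsold in exactly the same runs. Fewer than $c2^K\le N\sqrt m$ items are left over, and each becomes a group by itself. For each group, one online vertex arrives, joined to its members by edges of weight $b$. Afterwards, each group retires at most one member, choosing each member with probability $h/c$.

Matching each item to the vertex of the group in which it retires is optimal and consistent, as before. The survival probabilities are unchanged. In every run, $Y_t\le A_t/c_t+N\sqrt m$, which replaces (9). Hence Lemma 3.3 holds with the error term $TN\Delta\sqrt m$, and we conclude as in Theorem 3.3. □

## 4. Submodular Buyers: Exact Predictions

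The buyers of Section 3 gain nothing by mixing colors. A submodular buyer can be served with the leftovers of several colors, so we need a different instance. We make it recursive: later buyers look inside a single block, and they are lost if that block has been sold. The following inequality bounds the gain from mixing. Let $U(q)=q/(1+q)$.

**Lemma 4.1.** *For $q\in[0,1]$ and $y_1,\dots,y_N\in[0,q]$,*

$$1-\prod_a(1-y_a)+\sum_aU(q-y_a)\le(N+1)\,U(q).$$

*Proof.* Let $s_a=y_a/(1+q-y_a)$ and $\sigma=\sum_as_a$. Then $U(q)-U(q-y_a)=s_a/(1+q)$. The claim is thus equivalent to $\prod_a(1-y_a)\ge(1-\sigma)/(1+q)$, and we may assume $\sigma<1$.

Using $1-qs\ge(1-s)^q$ and $1/(1+s)\ge1-s$, we get

$$1-y_a=\frac{1-qs_a}{1+s_a}\ge\Big(\frac{1-s_a}{1+s_a}\Big)^q(1-s_a)^{1-q}.$$

Induction on the number of factors gives $\prod_a\frac{1-s_a}{1+s_a}\ge\frac{1-\sigma}{1+\sigma}$ and $\prod_a(1-s_a)\ge1-\sigma$. Hence $\prod_a(1-y_a)\ge(1-\sigma)/(1+\sigma)^q$. Finally, $(1+\sigma)^q\le2^q\le1+q$. □

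**Theorem 4.1.** *For $\Delta=1$, the optimal competitive ratio for coverage buyers, and hence for submodular buyers, is $1/2$.*

*Proof.* Theorem 3.2 achieves $1/2$. For the hardness, let all $p_j=1$, fix $N\ge2$, and let $\beta=1-1/N$. We define a random instance $I_d(X)$ on a set $X$ of $N^d$ items.

The instance $I_0(X)$ has one buyer, who has value $1$ for the single item. For $d\ge1$, split $X$ uniformly at random into equal blocks $X_1,\dots,X_N$. The first buyer has valuation

$$v(S)=N^{d-1}\Big(1-\prod_a\Big(1-\frac{|S\cap X_a|}{|X_a|}\Big)\Big).$$

This is a coverage valuation on the uniformly weighted universe $X_1\times\dots\times X_N$, where an item covers the tuples that contain it. After her departure, one uniformly random block retires. Independent instances $I_{d-1}(X_a)$ are then presented for the other blocks, one after another.

Give each retired block to the buyer after whom it retired, and give the item of each $I_0$ to its buyer. Every buyer has $v(S)\le|S|$, with equality on subsets of her own bundle. So the instance is consistent with $w_j=1$, and $\mathrm{OPT}=N^d$.

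Let $\varepsilon_0=1$ and $\varepsilon_d=\beta\varepsilon_{d-1}+N^{-(d-1)/2}$. We claim that if a fraction $q$ of $X$ is unsold when $I_d(X)$ begins, then the expected gain of any algorithm from $I_d(X)$ is at most

$$N^d\big(U(q)/\beta+\varepsilon_d\big).\tag{11}$$

This is clear for $d=0$. For $d\ge1$, let $q_a$ be the unsold fraction of $X_a$, and let $y_a\le q_a$ be the fraction given to the first buyer. Each block continues with probability β, independently of this decision. By induction, and since $U$ is increasing, the conditional expected gain is at most

$$N^{d-1}\Big(1-\prod_a(1-y_a)+\sum_aU(q_a-y_a)+N\beta\varepsilon_{d-1}\Big).$$

Let $y_a'=\min\{y_a,q\}$. Then $0\le y_a-y'_a\le|q_a-q|$ and $q_a-y_a\le q-y'_a+|q_a-q|$. Both $U$ and the product are 1-Lipschitz in each variable. Applying Lemma 4.1 to $y'$, the expression in parentheses is at most

$$(N+1)U(q)+2\sum_a|q_a-q|+N\beta\varepsilon_{d-1}.$$

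The variable $q_a$ is the mean of $N^{d-1}$ indicators sampled without replacement, so $\mathbb E|q_a-q|\le\frac12N^{-(d-1)/2}$. Together with $1+1/N\le1/\beta$, this proves (11).

Taking $q=1$, the competitive ratio is at most $1/(2\beta)+\varepsilon_d$. Let $d\to\infty$, so that $\varepsilon_d\to0$, and then let $N\to\infty$. □

## 5. Subadditive Buyers: The Leading Constant

We now relax the promise so that it makes sense without supporting prices.

**Definition 5.1.** An instance is *weakly consistent* if $p(M)\le\mathrm{OPT}$ and some optimal allocation $(O_i)$ of all the items satisfies

$$v_i(O_i)-v_i(O_i\setminus S)\le\Delta\cdot p(S)\quad\text{for all }i\text{ and }S\subseteq O_i.$$

Every consistent instance is weakly consistent. So is every subadditive instance with $p(S)\le v_i(S)\le\Delta p(S)$ for all $i$ and $S\subseteq O_i$.

Inequality (7) is no longer available. Instead, as in randomized rounding for set cover, we cover most of an optimal bundle by the unsold sets of τ random runs. Item $j$ remains uncovered with probability $x_j^\tau$, and losing it costs at most $\Delta p_j$. For τ slightly above $\ln\Delta$, this loss is a small fraction of the item's final price.

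Let τ be the least integer with $\tau\ge5$ and $e^{\tau-1}\ge\tau^2\Delta$. Then $\tau=\ln\Delta+2\ln\ln\Delta+O(1)$ as $\Delta\to\infty$. In this section we use

$$g(x)=\frac{\tau-1}{\tau^2}\,e^{(\tau-1)x},\qquad G(x)=\frac{e^{(\tau-1)x}-1}{\tau^2}.\tag{12}$$

**Lemma 5.1.** *For all $x\in[0,1]$, we have $g(x)+\Delta x^\tau\le\tau G(x)+1/\tau$.*

*Proof.* Since $x^\tau\le x^{\tau-1}\le e^{(\tau-1)(x-1)}$, we have $\Delta x^\tau\le e^{(\tau-1)x}/\tau^2$. The left side is thus at most $e^{(\tau-1)x}/\tau$, which equals the right side. □

**Theorem 5.1.** *Algorithm 1 with the function (12) and $K=\tau^2$ is $\frac1{\tau+3}$-competitive on weakly consistent instances with subadditive buyers.*

*Proof.* Fix a buyer $i$, and draw $k_1,\dots,k_\tau$ independently and uniformly from $[K]$. Let $S_a$ consist of the items of $O_i$ that lie in $R_{k_a}$ and in none of $R_{k_1},\dots,R_{k_{a-1}}$. Let $Z$ be the rest of $O_i$. By weak consistency, subadditivity and (2),

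$$v_i(O_i)\le\Delta p(Z)+\sum_av_i(S_a)\le\Delta p(Z)+\sum_au_{ik_a}+\sum_{j\in O_i}p_jg(x_j).$$

The last step uses that the sets $S_a$ are disjoint, so each price is counted at most once. We have $\Pr[j\in Z]=x_j^\tau$ for $j\in O_i$. Take expectations, sum over the buyers, and apply Lemma 5.1:

$$\mathrm{OPT}\le\tau\sum_iu_i+\tau\sum_jp_jG(x_j)+\frac{p(M)}\tau.$$

Since $g(x)-g(0)=(\tau-1)G(x)$, Eqn (3) gives $r_j\ge(1-1/\tau)\,p_jG(x_j)$. Using $p(M)\le\mathrm{OPT}$, we obtain

$$\mathbb E[\mathrm{ALG}]\ge\frac{(1-1/\tau)^2}{\tau}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{\tau+3},$$

where the last inequality holds for $\tau\ge5$. □

No algorithm beats $1/(1+\ln\Delta)$ even for one item (Jiang et al., 2021, Theorem 3.3). The leading constant in Theorem 5.1 is therefore optimal.

**A Single Prediction Interval.** The weak promise also covers the case where only the optimal welfare is predicted. Let $H_m$ be the $m$-th harmonic number.

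**Theorem 5.2.** *Suppose that the only promise is $\mathrm{OPT}\in[P,\Delta P]$. For subadditive buyers, there is an algorithm with competitive ratio*

$$\frac1{\ln(m\Delta)+2\ln\ln(m\Delta)+O(1)}$$

*as $m\Delta\to\infty$. No algorithm beats $1/(H_m+\ln\Delta)$, even for additive buyers.*

*Proof.* Set $p_j=P/m$. Then $p(M)\le\mathrm{OPT}$, and $\mathrm{OPT}\le m\Delta\cdot p(S)$ for every nonempty set $S$. So the instance is weakly consistent with accuracy $m\Delta$, and Theorem 5.1 applies.

For the hardness, scale so that $P=H_m$. While $k\ge2$ items are live, an additive buyer offers $1/k$ for each of them, and then a uniformly random live item retires. The last item receives the offers $1,\rho,\dots,\rho^N$, where $\rho=\Delta^{1/N}$. Between consecutive offers, it retires with probability $1-1/\rho$. A retired item is offered $0$.

The optimum equals $H_m-1$ plus the last positive offer. It always lies in $[H_m,\Delta H_m]$, and its mean is $H_m+N(1-1/\rho)$. This tends to $H_m+\ln\Delta$ as $N\to\infty$.

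For each fixed item, the offers form a martingale that starts at $1/m$. By optional stopping, the algorithm earns at most $1/m$ from that item in expectation. Thus $\mathbb E[\mathrm{ALG}]\le1$. □

## 6. Conclusion and Future Directions

We extended the constrained adversary model from matching to combinatorial auctions, and found the optimal ratio for XOS buyers at every accuracy. When predictions are accurate, bundles make the problem substantially harder, even for coverage buyers. When they are inaccurate, bundles affect only lower order terms, even for subadditive buyers.

Three questions remain open. 1) For submodular buyers and $\Delta>1$, the optimal ratio lies between $\Gamma(\Delta)$ and $\min\{1/2,\gamma\}$. What is its value? 2) Is the $\ln\ln\Delta$ term in Theorem 5.1 necessary? 3) For matching, random item prices that are fixed in advance are optimal. Can such prices achieve $\Gamma(\Delta)$ for XOS buyers?
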